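\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{result}[theorem]{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Mt}{\widetilde{M}}

\begin{document}

\title{Limits of State-Space Reduction for Markov-Modulated Fluid Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many states a Markov fluid source needs in order to reproduce the
buffer overflow probabilities of $N$ identical exponential
\textbf{on}-\textbf{off} sources, as $N\rightarrow\infty$. The buffer level is
$Ny$, with $y$ in a fixed compact interval of $(0,\infty)$, and the capacity is
$N\gamma$, with $\gamma$ strictly between the mean and peak rates. For one or
two given capacities, any fixed relative accuracy takes of order $\sqrt{N}$
states, and an error factor $e^{\eta N}$ takes a bounded number. For three
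sufficiently close capacities we prove that there is an $\eta>0$ such that every
source with fewer than $\eta N$ states is somewhere in error by a factor
exceeding $e^{\eta N}$. The source may be any irreducible chain with nonnegative
fluid rates. Thus no model with $o(N)$ states reproduces the exponent of the ray
expansion on an open set of $(y,\gamma)$. The linear bound extends to $N$ copies
of any finite reversible source with nonconstant rate, for large $y$ and all but
isolated values of $\gamma$.
\end{abstract}

\section{Introduction}

A Markov-modulated fluid queue is a buffer whose input rate is governed by a
Markov chain. Its steady state solves a linear system with one equation for each
state of the chain. When the input is a superposition of many streams this
system is large. One then looks either for asymptotic formulas, or for a smaller
chain that has nearly the same effect on the buffer.

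The standard example is that of Anick, Mitra and Sondhi \cite{AMS}. Each of $N$
independent sources switches \textbf{on} at rate $\lambda$ and \textbf{off} at
rate $1$, and sends fluid at unit rate while \textbf{on}. The buffer is drained
at rate $c=N\gamma$. The number $Z$ of active sources is a chain with $N+1$
states, and \cite{AMS} expresses the probability $M(x;c)$ that the content
exceeds $x$ as a sum of about $N-c$ exponentials.

Weiss \cite{Weiss} found the rate $I(y,\gamma)$ at which $M(Ny;N\gamma)$ decays
with $N$, and general sources are treated in \cite{BD} and \cite{Mandjes}.
Morrison \cite{Morrison} obtained the prefactor, which is of order $N^{-1/2}$.
Dominici and Knessl \cite{DK} derived the joint distribution of the content and
$Z$ by the ray method, and in \cite{DK2} by the saddle point method. One feature
of their solution is a \emph{shadow}. If $Z=Nz$ with $z>\gamma$, the content is
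concentrated near a positive level $NY_{0}(z)$, and both smaller and larger
values are exponentially unlikely.

Smaller chains have mostly been built by fitting or by aggregation. Well-known
examples, for packet traffic, are the two-state models of \cite{HL} and
\cite{Baiocchi} and the aggregation of birth-death modulators in
\cite{Sitaraman}. There the accuracy is assessed numerically. Proved bounds on
the order of a model concern other targets. Aldous and Shepp \cite{AS} showed
that a phase-type law with $n$ phases has squared coefficient of variation at
least $1/n$. Koyama \cite{Koyama} bounds the error in approximating one
completely monotone function by a sum of exponentials. Ma, Wu and Yang
\cite{MWY} determine the order needed to approximate one Gaussian mixture, and
Aznagulov \cite{Az} counts the states of reversible chains with prescribed
relaxation modes. We know of no earlier lower bound of order $N$ for sources that
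imitate the overflow probabilities of a superposition.

The formulas of \cite{DK} are offered there as a simple alternative to solving
large linear systems. Our aim is to find out whether this simplification can be
carried over to the model itself, that is, whether a much smaller system of the
same kind has the same asymptotic solution. We fix a compact interval of levels
$y>0$, and let the smaller source depend on $N$ in any way. Its fluid rates must
be nonnegative, but it need not be reversible and none of its rates need be
bounded.

The answer depends on how many capacities the source has to serve. For one or two
capacities and an error factor $e^{K}$, the least number of states has order
$\sqrt{N/K}$, for $K$ ranging from any fixed positive constant up to $N$. In
particular any number of states that tends to infinity is enough to reproduce
the exponent $I$. Our main result is that for three sufficiently close
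capacities the number of states must be proportional to $N$, even if only the
exponent is to be reproduced. A source that is to be used over a range of
capacities, as in dimensioning a link, can therefore save at most a constant
factor in the number of states.

The obstruction is the shadow. We show that a chain with $o(N)$ states has no
shadows, that this forces a convexity property on its overflow exponent, and
that the exponent $I$ has the opposite curvature at every point. The ray
expansions suggest this argument, but the proofs do not rely on them.

Section 2 gives the definitions, and Section 3 the properties of $I$ that we
need. Section 4 derives the constraint on sources with few states. The linear
lower bound is proved in Section 5 (Results \ref{main} and \ref{general}), and
the case of one or two capacities is settled in Section 6 (Result \ref{two}).
Section 7 collects the conclusions.

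\section{Problem statement}

By a \emph{source} we mean a stationary irreducible continuous-time Markov chain
with $n$ states, which generates fluid at rate $r_{i}\geq0$ in state $i$. Let
$Y(t)$ be this chain read backward in time from the present. It is again a
stationary irreducible Markov chain. For a capacity $c$ we put
\[
S_{c}(t)=\int_{0}^{t}\left(r_{Y(u)}-c\right)du,\qquad
\tau_{c}(x)=\inf\{t\geq0:S_{c}(t)\geq x\}.
\]
The steady state content is $\sup_{t}S_{c}(t)$, so the overflow probability is
\[
\Mt(x;c)=\Pr\Big[\sup_{t\geq0}S_{c}(t)>x\Big].
\]
A subscript $i$ on $\Pr$ or $\E$ means that the chain starts in state $i$. We
always have $c\leq N$, and hence
\begin{equation}
S_{c}(t')\geq S_{c}(t)-1,\qquad t\leq t'\leq t+1/N. \label{slow}
\end{equation}

For the model of \cite{AMS} we write $M$ in place of $\Mt$. We fix $\lambda>0$
and set $\nu=1+\lambda$ and $p=\lambda/\nu$. We also fix a compact interval
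$\Y\subset(0,\infty)$ of positive length. Given a set $\Gamma\subset(p,1)$, we
denote by $n(N,K;\Gamma)$ the least number of states of a source for which
\begin{equation}
e^{-K}\leq\frac{\Mt(Ny;N\gamma)}{M(Ny;N\gamma)}\leq e^{K},\qquad
y\in\Y,\quad\gamma\in\Gamma. \label{fit}
\end{equation}
The original model shows that $n(N,K;\Gamma)\leq N+1$. The letters $C$ and
$\kappa$ stand for positive constants that do not depend on $N$ or $K$ and may
change from line to line.

\section{The overflow exponent}

Let $A(t)$ be the fluid sent by one \textbf{on}-\textbf{off} source in time $t$.
For $y>0$ and $p<\gamma<1$ we define
\begin{gather}
L(\theta,t)=\ln\E\,e^{\theta A(t)},\qquad
J(t)=\sup_{\theta\geq0}\left[\theta(y+\gamma t)-L(\theta,t)\right],\nonumber\\
I(y,\gamma)=\inf_{t>0}J(t). \label{I}
\end{gather}
It is known \cite{BD} that
\begin{equation}
\lim_{N\rightarrow\infty}N^{-1}\ln M(Ny;N\gamma)=-I(y,\gamma). \label{LD}
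\end{equation}
The same limit holds for $N$ independent copies of any fixed source, with the
corresponding $L$ and with $\gamma$ strictly between its mean and peak rates.

\subsection{A curvature inequality}

We shall prove that for all $\theta,t>0$
\begin{equation}
L_{\theta\theta}>0,\qquad L_{tt}>0,\qquad
D\equiv L_{\theta t}-\frac{L_{\theta}}{t}>\sqrt{L_{\theta\theta}L_{tt}}.
\label{curv}
\end{equation}
The matrix
$\left(\begin{smallmatrix}-\lambda&\lambda\\1&\theta-1\end{smallmatrix}\right)$
has eigenvalues
\[
e_{\pm}(\theta)=\tfrac{1}{2}(\theta-\nu\pm\Delta),\qquad
\Delta=\sqrt{(\theta-\nu)^{2}+4\lambda\theta}.
\]
The function $e^{L}$ is the combination of $\exp(te_{\pm})$ with value $1$ and
derivative $p\theta$ at $t=0$. Therefore
\begin{equation}
L=\tfrac{1}{2}(\theta-\nu)t+G,\qquad G=\ln P,\qquad
P=\cosh R+\cos\omega\sinh R, \label{L}
\end{equation}
where $R=\Delta t/2$ and $\omega\in(0,\pi)$ are the polar coordinates of the
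point
\begin{equation}
(R\cos\omega,\ R\sin\omega)=
\Big(\frac{\nu t}{2}+\frac{\lambda-1}{2\nu}\,\theta t,\ \
\frac{\sqrt{\lambda}}{\nu}\,\theta t\Big). \label{polar}
\end{equation}
Put $Q=\sinh R+\cos\omega\cosh R$, so that $P\cosh R-Q\sinh R=1$. Then
\begin{gather*}
G_{R}=\frac{Q}{P},\qquad G_{RR}=\frac{\sin^{2}\omega}{P^{2}},\qquad
G_{R\omega}=-\frac{\sin\omega}{P^{2}},\\
G_{\omega}=-\frac{\sin\omega\sinh R}{P},\qquad
G_{\omega\omega}=-\frac{Q\sinh R}{P^{2}}.
\end{gather*}
In particular $L_{tt}=\Delta^{2}G_{RR}/4>0$. Also $L_{\theta\theta}>0$, since it
is a variance.

If $L$ is regarded as a function of $(\theta t,t)$, the chain rule shows that its
Hessian determinant is $(L_{\theta\theta}L_{tt}-D^{2})/t^{2}$. The point
(\ref{polar}) is an invertible linear function of $(\theta t,t)$, and $L-G$ is
linear in these variables. So $L_{\theta\theta}L_{tt}-D^{2}$ has the sign of the
Cartesian Hessian determinant of $G$, which is
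\begin{align*}
&G_{RR}\Big(\frac{G_{R}}{R}+\frac{G_{\omega\omega}}{R^{2}}\Big)
-\Big(\frac{G_{R\omega}}{R}-\frac{G_{\omega}}{R^{2}}\Big)^{2}\\
&\qquad=-\frac{\sin^{2}\omega}{R^{4}P^{3}}
\left[P\sinh^{2}R-R^{3}Q-2R\sinh R+R^{2}\cosh R\right]\\
&\qquad=-\frac{\sin^{2}\omega}{R^{4}P^{3}}
\left[B(R)\cos^{2}\frac{\omega}{2}+B(-R)\sin^{2}\frac{\omega}{2}\right].
\end{align*}
Here $B(u)=e^{u}(\sinh^{2}u-u^{3})-2u\sinh u+u^{2}\cosh u$. With $w=2u$ we have
\[
8e^{u}B(u)=2e^{2w}-(w^{3}-w^{2}+4w+4)e^{w}+w^{2}+4w+2
=\frac{w^{6}}{72}+O(w^{7}).
\]
By Rolle's theorem, an exponential polynomial whose three coefficients have
degrees $0$, $3$ and $2$ has at most seven real zeros, counted with
multiplicity. Six of them are at $w=0$. The function is positive on both sides
of $0$ and as $w\rightarrow\pm\infty$, so any further zeros would have total
multiplicity at least two. Hence $B(u)>0$ for $u\neq0$, and
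$D^{2}>L_{\theta\theta}L_{tt}$.

It follows that $D$ has one sign in the quadrant $\theta,t>0$. As
$\theta\rightarrow0$ we have $D=\theta[V'(t)-V(t)/t]+O(\theta^{2})$, where $V(t)$
is the variance of $A(t)$. Since $V(0)=0$ and $V''=2p(1-p)e^{-\nu t}>0$, this
sign is positive. This proves (\ref{curv}).

\subsection{The function $I$}

Let $t_{\min}=y/(1-\gamma)$. For $t<t_{\min}$ we have $J(t)=\infty$. For
$t>t_{\min}$ the supremum defining $J(t)$ is attained at the unique
$\theta=\theta(t)>0$ with $L_{\theta}=y+\gamma t$. There
$L_{\theta t}-\gamma=D+y/t$, so (\ref{curv}) gives
\begin{equation}
J'=\gamma\theta-L_{t},\qquad
J''=\frac{(L_{\theta t}-\gamma)^{2}}{L_{\theta\theta}}-L_{tt}>0. \label{J2}
\end{equation}
As $t\downarrow t_{\min}$ we have $\theta\rightarrow\infty$ and, by (\ref{L}),
$L_{t}/\theta\rightarrow1$. Thus $J'<0$ near $t_{\min}$. Moreover
$J(t)\leq-\ln\Pr[A(t)=t]=t-\ln p$, with equality at $t_{\min}$, so the endpoint is
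not a minimum. Finally $L\leq te_{+}(\theta)$ and $e_{+}'(0)=p<\gamma$, so
$J(t)\rightarrow\infty$ as $t\rightarrow\infty$.

Hence $J$ has a unique minimum, and it is nondegenerate. The corresponding pair
$(\theta,t)$ is the only positive solution of
\begin{equation}
L_{t}=\gamma\theta,\qquad L_{\theta}=y+\gamma t, \label{saddle}
\end{equation}
and it depends smoothly on $(y,\gamma)$. From (\ref{saddle}) we obtain
\begin{equation}
I=b+\theta y,\qquad b\equiv tL_{t}-L,\qquad I_{y}=\theta,\qquad
I_{yy}=-\frac{L_{tt}}{L_{\theta\theta}J''}<0. \label{Iprop}
\end{equation}
Also $b>0$, because $L$ is strictly convex in $t$ and vanishes at $t=0$. In the
notation of \cite{DK}, $-I$ is the value of $\Psi$ at $z=\gamma$, and $-\theta$ is
the ray parameter $s$.

\subsection{The algebraic factor}

In Section 6 we need the order of magnitude in Morrison's formula
\cite{Morrison}, uniformly in $y$. We include a short proof, which combines the
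usual change of measure with a level-crossing bound in the spirit of \cite{SG}.

Let $x=Ny$ and $c=N\gamma$, and let $t^{\ast}$ minimize $J$. Fix a small
$\epsilon>0$. For $|t-t^{\ast}|\leq\epsilon$, tilt the law of each source by
$\exp[\theta(t)A(t)-L]$. Under the tilted law $\Pr^{t}$ the sources remain
independent and $S_{c}(t)$ has mean $x$. The original law has density
\[
\exp\{-NJ(t)-\theta(t)[S_{c}(t)-x]\}
\]
with respect to $\Pr^{t}$. By the Berry--Esseen theorem,
$\Pr^{t}[0<S_{c}(t)-x\leq C]\geq N^{-1/2}$ for a suitable $C$ and large $N$.
Taking $t=t^{\ast}$ gives $M\geq\kappa N^{-1/2}e^{-NI}$.

A path that overflows must climb from $x-1$ to $x$. Therefore
\[
M(x;c)\leq\int_{0}^{\infty}\E\left[\,|Z(t)-c|\,;\ |S_{c}(t)-x|\leq1\right]dt.
\]
For $|t-t^{\ast}|>\epsilon$, Chernoff's bound and the strict convexity of $J$
bound the integrand by $N\exp\{-N[I+\kappa(1+t)]\}$. For the remaining $t$ we
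tilt. The tilted mean of $Z(t)-c$ is $-NJ'(t)/\theta(t)=O(N|t-t^{\ast}|)$, and
$\Pr^{t}[|S_{c}(t)-x|\leq1]=O(N^{-1/2})$ by the Berry--Esseen theorem.

To handle the fluctuation of $Z(t)$, split the sources into two halves. The
centered count of active sources in one half has mean absolute value at most
$\sqrt{N}$. Given that half, the event $|S_{c}(t)-x|\leq1$ still has tilted
probability $O(N^{-1/2})$, by the same theorem applied to the other half. So the
integrand is at most $C(1+\sqrt{N}|t-t^{\ast}|)e^{-NJ(t)}$, whose integral is
$O(N^{-1/2}e^{-NI})$. All the constants are uniform for $y$ in a compact set.

\begin{result}
For \textbf{on}-\textbf{off} sources, (\ref{curv}) holds for all $\theta,t>0$,
and $I$ is given by (\ref{saddle}) and (\ref{Iprop}) for all $y>0$ and
$p<\gamma<1$. For fixed $\gamma$, for $y$ in a compact subset of $(0,\infty)$ and
for large $N$,
\begin{equation}
C^{-1}\leq\sqrt{N}\,e^{NI(y,\gamma)}M(Ny;N\gamma)\leq C. \label{unif}
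\end{equation}
\end{result}

\section{Sources with few states}

\subsection{The absence of shadows}

In a shadow, a passage probability stays near $1$ over a distance of order $N$
and only then decays. We show that this takes of order $N$ states. The estimate
is of the kind known for exponential sums since the work of Tur\'{a}n
\cite{Turan}.

Let $\Pi$ be a substochastic $n\times n$ matrix, and let $f_{j}$ be a fixed
component of $\Pi^{j}\mathbf{1}$. Suppose that $f_{N}\leq e^{-NH}$ with $H\geq0$,
and put $g_{j}=e^{Hj}f_{j}$. Since $f_{0}=1$ and $f_{j}$ is nonincreasing,
\begin{equation}
0\leq g_{j}\leq e^{Hn}\quad\text{for }0\leq j\leq n\text{ and for }
N\leq j\leq N+n. \label{ends}
\end{equation}
Let $z_{1},\ldots,z_{n}$ be the eigenvalues of $e^{H}\Pi$, and let
\[
q_{1}(z)=\prod_{|z_{l}|\leq1}(z-z_{l}),\qquad
q_{2}(z)=\prod_{|z_{l}|>1}(1-z/z_{l})
\]
have degrees $n_{1}$ and $n_{2}$. Let $U$ be the shift, $(Ug)_{j}=g_{j+1}$, and
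put $v=q_{2}(U)g$. The Cayley--Hamilton theorem gives $q_{1}(U)v=0$. We solve for
$v$ forward, and then for $g$ backward.

By (\ref{ends}), $|v_{j}|\leq2^{n_{2}}e^{Hn}$ for $j\leq n_{1}$. Hence
\[
\prod_{|z_{l}|\leq1}(1-z_{l}w)\ \sum_{j\geq0}v_{j}w^{j}
\]
is a polynomial of degree less than $n_{1}$, with coefficients of modulus at most
$2^{n}e^{Hn}$. The Taylor coefficients of $\prod_{|z_{l}|\leq1}(1-z_{l}w)^{-1}$
are dominated by those of $(1-w)^{-n_{1}}$. It follows that
\begin{equation}
|v_{j}|\leq2^{n}e^{Hn}\binom{N+2n}{n},\qquad0\leq j\leq N. \label{v}
\end{equation}
Now replace $g_{j}$ by $0$ for $j>N+n$, and recompute $v$. This leaves $v_{j}$
unchanged for $j\leq N$. By (\ref{ends}), the bound (\ref{v}) now holds for all
$j$, and $v_{j}=0$ for $j>N+n$. So $g=q_{2}(U)^{-1}v$, where only the first
$N+n+1$ terms of the Taylor series of $1/q_{2}$ contribute. These are dominated
by the terms of $(1-z)^{-n_{2}}$, and we conclude that
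\begin{equation}
f_{j}\leq2^{n}\binom{N+2n}{n}^{2}e^{-H(j-n)},\qquad0\leq j\leq N. \label{rec}
\end{equation}

We apply this to the discounted passage probabilities of a source,
\[
f_{i}(x;c)=\E_{i}\,e^{-\tau_{c}(x)}.
\]
For $h>0$ let $\Pi_{il}=\E_{i}[e^{-\tau_{c}(h)};\ Y(\tau_{c}(h))=l]$. Since
$S_{c}$ is continuous, the strong Markov property gives
$f_{i}(jh;c)=(\Pi^{j}\mathbf{1})_{i}$. If $n=o(N)$, then
$2^{n}\binom{N+2n}{n}^{2}e^{Hn}=e^{o(N)}$ for bounded $H$. Taking $h=y+3/N$ in
(\ref{rec}) and using monotonicity in $x$ yields the next statement, which is
trivial when $u\leq0$ or $H=0$.

\begin{result}\label{noshadow}
Consider sources with $n=o(N)$ states, with a state $i$ and a capacity $c$ that
may depend on $N$. Let $y>0$, $H\geq0$ and $u_{N}\rightarrow u<y$. If
$f_{i}(Ny+3;c)\leq e^{-NH+o(N)}$, then
\[
f_{i}(Nu_{N};c)\leq e^{-NHu/y+o(N)}.
\]
\end{result}

\subsection{The two halves of an overflow path}

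We next turn Result \ref{noshadow} into a relation between overflow
probabilities at different capacities. Let $\hat{Y}$ be the time reversal of $Y$,
and let $\hat{S}_{c}$ and $\hat{f}_{i}$ be defined from $\hat{Y}$. Put
\[
h_{i}=\Pr\left[Y\text{ visits }i\text{ during }[0,1/N]\right],
\]
which has the same value for $\hat{Y}$. We claim that for $x>0$ and $c\leq N$
\begin{equation}
h_{i}\max\left[f_{i}(x+3;c),\ \hat{f}_{i}(x+3;c)\right]\leq e(N+1)\Mt(x;c).
\label{start}
\end{equation}
Indeed, (\ref{slow}) and the strong Markov property at the first visit to $i$
give $\E\,e^{-\tau_{c}(x+2)}\geq e^{-1}h_{i}f_{i}(x+3;c)$. If $\tau_{c}(x+2)$ lies
in the cell $((k-1)/N,k/N]$, then $S_{c}(k/N)>x$, again by (\ref{slow}). Thus
\[
\E\,e^{-\tau_{c}(x+2)}\leq\sum_{k\geq1}e^{-(k-1)/N}\Pr[S_{c}(k/N)>x]
\leq(N+1)\Mt(x;c).
\]
The same argument applies to $\hat{f}_{i}$, because $\hat{S}_{c}(t)$ and
$S_{c}(t)$ have the same law for each fixed $t$.

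Now take sources with $n=o(N)$ states, along some sequence $N\rightarrow\infty$.
Fix $y_{0}>0$, $\gamma_{0}\in(0,1)$ and $T<\infty$, put $c_{0}=N\gamma_{0}$, and
assume that
\begin{equation}
\Pr\left[\tau_{c_{0}}(Ny_{0})\leq T\right]\geq e^{-NI_{0}-o(N)} \label{hyp}
\end{equation}
for some finite $I_{0}$. We cut the path at half its height. Let
\[
\sigma_{1}=\tau_{c_{0}}(Ny_{0}/2),\qquad
\sigma_{2}=\tau_{c_{0}}(Ny_{0})-\sigma_{1}.
\]
There are $O(N^{3})$ choices for the state $Y(\sigma_{1})$ and for the cells that
contain $\sigma_{1}$ and $\sigma_{2}$. So there are a state $i$ and cells with
right endpoints $t_{1}$ and $t_{2}$, where $t_{1}+t_{2}\leq T+2/N$, such that
\begin{equation}
P_{1}P_{2}\geq e^{-NI_{0}-o(N)}, \label{P1P2}
\end{equation}
with
\begin{align*}
P_{1}&=\Pr\left[t_{1}-1/N<\sigma_{1}\leq t_{1},\ Y(\sigma_{1})=i\right],\\
P_{2}&={\Pr}_{i}\left[t_{2}-1/N<\tau_{c_{0}}(Ny_{0}/2)\leq t_{2}\right].
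\end{align*}

We examine the same two pieces of path at another capacity $c=N\gamma$, with
$0<\gamma<1$. For $l=1,2$ let
\[
u_{l}=\tfrac{1}{2}y_{0}+(\gamma_{0}-\gamma)t_{l}.
\]
Over the $l$th piece, $S_{c}$ gains
$Ny_{0}/2+N(\gamma_{0}-\gamma)\sigma_{l}\geq Nu_{l}-1$. For the second piece this
gives at once
\begin{equation}
P_{2}\leq e^{T+1}f_{i}(Nu_{2}-1;c). \label{P2}
\end{equation}
For the first piece set $\hat{Y}(u)=Y(t_{1}-u)$, taken right-continuous. On the
event defining $P_{1}$, the first visit of $\hat{Y}$ to $i$ occurs almost surely at
a time $\vartheta\leq t_{1}-\sigma_{1}<1/N$. By (\ref{slow}),
\[
\hat{S}_{c}(t_{1})-\hat{S}_{c}(\vartheta)=S_{c}(t_{1}-\vartheta)
\geq S_{c}(\sigma_{1})-1\geq Nu_{1}-2.
\]
The strong Markov property of $\hat{Y}$ at $\vartheta$ therefore gives
\begin{equation}
P_{1}\leq e^{T+1}h_{i}\,\hat{f}_{i}(Nu_{1}-2;c). \label{P1}
\end{equation}

By (\ref{P1P2}) and (\ref{P1}), $h_{i}\geq e^{-NI_{0}-o(N)}$. We pass to a
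subsequence along which $t_{1}$ and $t_{2}$ converge and
\[
t_{1}+t_{2}\rightarrow\bar{t}\in[0,T],\qquad
-N^{-1}\ln h_{i}\rightarrow\bar{b}\in[0,I_{0}].
\]
None of these choices depends on $\gamma$.

Suppose that $\Mt(Ny;c)\leq e^{-NI_{1}+o(N)}$ for some
$y>y_{0}/2+(\gamma_{0}-\gamma)^{+}T$. By (\ref{start}), Result \ref{noshadow}
applies to both $f_{i}$ and $\hat{f}_{i}$, with $H=(I_{1}-\bar{b})^{+}$. Then
(\ref{P2}) and (\ref{P1}) give
\[
P_{1}P_{2}\leq\exp\left\{-N\left[\bar{b}+H(u_{1}+u_{2})/y\right]+o(N)\right\}.
\]
Comparing this with (\ref{P1P2}) proves the following.

\begin{result}\label{constraint}
Suppose that sources with $o(N)$ states satisfy (\ref{hyp}). Then there exist
$\bar{b}\in[0,I_{0}]$ and $\bar{t}\in[0,T]$ such that
\begin{equation}
I_{0}-\bar{b}\ \geq\ (I_{1}-\bar{b})^{+}\
\frac{y_{0}+(\gamma_{0}-\gamma)\bar{t}}{y} \label{key}
\end{equation}
whenever $0<\gamma<1$, $y>y_{0}/2+(\gamma_{0}-\gamma)^{+}T$ and
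$\Mt(Ny;N\gamma)\leq e^{-NI_{1}+o(N)}$.
\end{result}

\section{Three capacities}

\subsection{The curve of constant intercept}

Fix $\gamma_{0}\in(p,1)$ and an interior point $y_{0}$ of $\Y$. Let $\theta_{0}$,
$t_{0}$, $b_{0}$ and $I_{0}$ be the corresponding quantities in (\ref{saddle}) and
(\ref{Iprop}). Note that $b_{0}$ is the intercept of the tangent to
$I(\cdot,\gamma_{0})$ at $y_{0}$. We vary the capacity while holding this
intercept fixed.

Since $\partial_{t}(tL_{t}-L)=tL_{tt}>0$, the equation $tL_{t}-L=b_{0}$ defines a
smooth function $t(\theta)$ near $\theta_{0}$, with $t(\theta_{0})=t_{0}$ and
$t'=-D/L_{tt}$. Along this curve we put
\[
E(\theta)=L_{t},\qquad\gamma(\theta)=E(\theta)/\theta,\qquad
y(\theta)=L_{\theta}-\gamma(\theta)t(\theta).
\]
Differentiating and using (\ref{curv}), we find
\begin{equation}
E'=\frac{L_{\theta}}{t},\qquad
E''=\frac{L_{\theta\theta}L_{tt}-D^{2}}{tL_{tt}}<0,\qquad
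\gamma'=\frac{y(\theta)}{\theta t}>0. \label{concave}
\end{equation}
The pair $(\theta,t(\theta))$ solves (\ref{saddle}) at the point
$(y(\theta),\gamma(\theta))$, so that
\begin{equation}
I(y(\theta),\gamma(\theta))=b_{0}+\theta y(\theta). \label{level}
\end{equation}

Choose $y'\in\Y$ with $y_{0}<y'<5y_{0}/4$. Then $I(y',\gamma_{0})>I_{0}$. Take
$\delta>0$ so small that each $\gamma$ with $|\gamma-\gamma_{0}|<\delta$ lies in
$(p,1)$, satisfies $I(y',\gamma)>I_{0}$, and equals $\gamma(\theta)$ for a $\theta$
with $y(\theta)\in\Y$ and $y(\theta)>3y_{0}/4$. Let
\[
\gamma_{0}-\delta<\gamma_{-}<\gamma_{0}<\gamma_{+}<\gamma_{0}+\delta,\qquad
\Gamma=\{\gamma_{-},\gamma_{0},\gamma_{+}\}.
\]
We write $\gamma_{\pm}=\gamma(\theta_{\pm})$, where
$\theta_{-}<\theta_{0}<\theta_{+}$.

\subsection{The linear lower bound}

Suppose that, along some sequence $N\rightarrow\infty$, sources with $o(N)$ states
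satisfy
\begin{equation}
N^{-1}\ln\Mt(Ny;N\gamma)\rightarrow-I(y,\gamma),\qquad
y\in\Y,\quad\gamma\in\Gamma. \label{same}
\end{equation}
We shall reach a contradiction.

First we check (\ref{hyp}). Let $T=(y'-y_{0})/(\gamma_{0}-\gamma_{-})$. If
$T<\tau_{c_{0}}(Ny_{0})<\infty$, then $S_{N\gamma_{-}}$ exceeds $Ny'$ at that
time. Hence
\[
\Pr[\tau_{c_{0}}(Ny_{0})\leq T]\geq
\Mt(Ny_{0};N\gamma_{0})-\Mt(Ny';N\gamma_{-})=e^{-NI_{0}+o(N)}.
\]
For $\gamma\in\Gamma$ we have $(\gamma_{0}-\gamma)^{+}T<y_{0}/4$. By Result
\ref{constraint}, inequality (\ref{key}) holds with $I_{1}=I(y,\gamma)$ for all
$\gamma\in\Gamma$ and all $y\in\Y$ with $y>3y_{0}/4$.

Next we identify $\bar{b}$. With $\gamma=\gamma_{0}$, (\ref{key}) shows that
$[I(y,\gamma_{0})-\bar{b}]/y$ has a local maximum at $y=y_{0}$. Its derivative
vanishes there, and so $\bar{b}=I_{0}-\theta_{0}y_{0}=b_{0}$.

Last, we use (\ref{key}) at the two points $(y(\theta_{\pm}),\gamma_{\pm})$. By
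(\ref{level}) it reads
\[
\theta_{0}y_{0}\geq\theta_{\pm}\left[y_{0}+(\gamma_{0}-\gamma_{\pm})\bar{t}\,\right].
\]
This says that $\chi(\theta_{0})\geq\chi(\theta_{\pm})$, where
\[
\chi(\theta)=(y_{0}+\gamma_{0}\bar{t}\,)\theta-\bar{t}E(\theta).
\]
If $\bar{t}>0$, then $\chi$ is strictly convex by (\ref{concave}). If $\bar{t}=0$,
it is strictly increasing. In either case one of the two inequalities fails.

Thus (\ref{same}) is impossible. If for every $\eta>0$ there were arbitrarily
large $N$ with $n(N,\eta N;\Gamma)<\eta N$, then letting $\eta\rightarrow0$ and
using (\ref{LD}) would produce sources with $o(N)$ states that satisfy
(\ref{same}). We have proved our main result.

\begin{result}\label{main}
Let $\lambda>0$ and $p<\gamma_{0}<1$, and let $\Y\subset(0,\infty)$ be a compact
interval of positive length. There is a $\delta>0$ with the following property.
If $\gamma_{0}-\delta<\gamma_{-}<\gamma_{0}<\gamma_{+}<\gamma_{0}+\delta$, then for
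some $\eta>0$ and all large $N$
\[
\eta N\leq n\left(N,\eta N;\{\gamma_{-},\gamma_{0},\gamma_{+}\}\right)\leq N+1.
\]
Moreover, no sequence of sources with $o(N)$ states has overflow exponent
$I(y,\gamma)$ throughout a nonempty open subset of $(0,\infty)\times(p,1)$.
\end{result}

\subsection{Other reversible sources}

In this subsection only, we replace the \textbf{on}-\textbf{off} source by any
fixed reversible source with nonconstant fluid rate. We normalize its peak rate
to $1$, call its mean rate $p$, and define $M$, $L$, $J$ and $I$ accordingly.

Apart from (\ref{LD}), the preceding proof used two facts. The first is that $J$
has a unique, nondegenerate, interior minimum for $(y,\gamma)$ near
$(y_{0},\gamma_{0})$. Then (\ref{saddle}) is a local diffeomorphism between
$(\theta,t)$ and $(y,\gamma)$, and (\ref{Iprop}) and (\ref{level}) hold locally.
The second is that $L_{tt}>0$ and $D^{2}>L_{\theta\theta}L_{tt}$ at
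$(\theta_{0},t_{0})$. We verify both for large $y_{0}$.

By reversibility, the generator plus $\theta\,\mathrm{diag}(r_{i})$ is
self-adjoint for the stationary law $\pi$. Hence $e^{L}$ is a convex combination
of exponentials in $t$. Let $\Lambda(\theta)$ be the largest eigenvalue and
$a(\theta)$ its weight. Both are analytic, and $a\geq\min_{i}\pi_{i}$ because the
top eigenvector is positive. Since the rates are not constant, $\Lambda''>0$, and
$\mathbf{1}$ is not an eigenvector when $\theta\neq0$. Thus $L_{tt}>0$ and
$a(\theta)<1=a(0)$ for $\theta>0$. In particular the zeros of $a'$ are isolated.
The spectral gap gives
\begin{equation}
L=t\Lambda(\theta)+\ln a(\theta)+O(e^{-\kappa t}),\qquad t\rightarrow\infty,
\label{gap}
\end{equation}
locally uniformly in $\theta$. By analyticity, (\ref{gap}) may be differentiated.

Let $\theta^{\ast}=\theta^{\ast}(\gamma)$ be the positive root of
$\Lambda(\theta)=\gamma\theta$. It is continuous and strictly increasing in
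$\gamma\in(p,1)$. Since $|L-t\Lambda|\leq C$ for all $\theta$ and $t$,
\[
y^{-1}J(yv)=\sup_{\theta\geq0}\left\{\theta+v[\gamma\theta-\Lambda(\theta)]\right\}
+O(1/y)
\]
uniformly in $v$. The supremum is convex in $v$. It is at least $\theta^{\ast}$,
with equality only at $v^{\ast}=1/[\Lambda'(\theta^{\ast})-\gamma]$. So as
$y\rightarrow\infty$, every minimizer of $J$ has $t/y\rightarrow v^{\ast}$ and
$\theta\rightarrow\theta^{\ast}$. For $t/y$ near $v^{\ast}$, the formula for $J''$
in (\ref{J2}) and the expansion (\ref{gap}) give
\[
J''\sim\frac{(\Lambda'-\gamma)^{2}}{t\Lambda''}>0,\qquad
D^{2}-L_{\theta\theta}L_{tt}=\Big(\frac{a'}{at}\Big)^{2}+O(te^{-\kappa t}).
\]
These estimates are locally uniform in $\gamma$. The first shows that the
minimum is unique and nondegenerate. The second expression is positive at the
minimum for large $y$, provided that $a'(\theta^{\ast})\neq0$.

\begin{result}\label{general}
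Consider $N$ independent copies of a reversible source with nonconstant rate,
peak rate $1$ and mean rate $p$. For every $\gamma_{0}\in(p,1)$, outside a set with
no accumulation point in $(p,1)$, there is a $y^{\ast}$ such that the lower bound
$n\geq\eta N$ of Result \ref{main} holds whenever $\Y\subset[y^{\ast},\infty)$.
\end{result}

\section{One or two capacities}

We return to \textbf{on}-\textbf{off} sources and show that three capacities are
needed in Result \ref{main}. Throughout this section $K_{0}>0$ is fixed,
$K_{0}\leq K\leq N$, and $N$ is large. When only one capacity is involved we omit
it from the notation.

\subsection{The rank bound}

We use the classical fact that a short exponential sum has a Hankel matrix of
low rank; compare \cite{MWY}. For any source and any $x,x'>0$,
\[
\Mt(x+x')=\sum_{i}\Pr[\tau(x)<\infty,\ Y(\tau(x))=i]\
{\Pr}_{i}\Big[\sup_{t}S(t)>x'\Big].
\]
Let $v_{0},\ldots,v_{q}$ divide $\Y$ into $q$ equal parts. Then the matrix
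\[
H_{jl}=\sqrt{N}\,\Mt\Big(N\frac{v_{j}+v_{l}}{2}\Big)
\exp\Big[N\frac{I(v_{j})+I(v_{l})}{2}\Big]
\]
has rank at most $n$. If (\ref{fit}) holds, then (\ref{unif}) and $I_{yy}<0$ give
\[
H_{jj}\geq C^{-1}e^{-K},\qquad
0\leq H_{jl}\leq C\exp\left[K-\kappa N(j-l)^{2}/q^{2}\right].
\]
Take $q=\lfloor\kappa_{1}\sqrt{N/K}\rfloor$ with $\kappa_{1}$ small. If $q\geq1$,
then $H$ is strictly diagonally dominant, and so $n\geq q+1$. This inequality is
trivial if $q=0$. Hence, for any nonempty $\Gamma$,
\begin{equation}
n(N,K;\Gamma)\geq\kappa_{1}\sqrt{N/K}. \label{rank}
\end{equation}

\subsection{Short sums of exponentials}

Fix $\gamma$ and a compact interval $\Y'\subset(0,\infty)$. We construct a sum
$m(x)$ of at most $C\sqrt{N/K}$ terms $ae^{-\xi x}$, each with $a>0$ and
$C^{-1}\leq\xi\leq C$, such that
\begin{equation}
m(0)\leq e^{-\kappa N},\qquad
e^{-K/2}\leq\frac{m(Ny)}{M(Ny)}\leq\min\left(C,e^{K/2}\right),\quad y\in\Y'.
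\label{m}
\end{equation}

Suppose first that $K\geq K_{1}$, a large constant. Divide $\Y'$ into
$q=\lceil C_{1}\sqrt{N/K}\rceil$ equal cells. Let $b_{j}+\theta_{j}y$ be the
tangent to $I$ at the midpoint $v_{j}$ of the $j$th cell, and put
\[
m(x)=N^{-1/2}\sum_{j}e^{-Nb_{j}-\theta_{j}x}.
\]
By (\ref{Iprop}) we have $b_{j}\geq\kappa$, and on $\Y'$
\[
\kappa(y-v_{j})^{2}\leq b_{j}+\theta_{j}y-I(y)\leq C(y-v_{j})^{2}.
\]
With (\ref{unif}) this gives $C^{-1}e^{-CN/q^{2}}\leq m/M\leq C(1+q/\sqrt{N})$.
Choosing first $C_{1}$ and then $K_{1}$ large yields (\ref{m}).

For $K_{0}\leq K\leq K_{1}$ it is enough to reach a small fixed relative error
with $O(\sqrt{N})$ terms. We thin out the exact solution of \cite{AMS}, which in
our notation is
\begin{gather*}
M(x)=\sum_{0\leq j<N-c}a_{j}e^{-\xi_{j}x},\\
a_{j}=p^{N}\Big(\frac{e_{+}+\nu}{e_{+}+\lambda}\Big)^{N-j}
\Big(\frac{e_{-}+\nu}{e_{-}+\lambda}\Big)^{j}
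\prod_{l\neq j}\frac{\xi_{l}}{\xi_{l}-\xi_{j}}.
\end{gather*}
Here $\xi_{j}$ is the positive root of $(N-j)e_{+}(\xi)+je_{-}(\xi)=c\xi$, and
$e_{\pm}$ are evaluated at $\xi_{j}$. The roots increase with $j$, starting from
$\xi_{0}=1/(1-\gamma)-\lambda/\gamma$. The formula extends to integer $c$ by
continuity from the right. Since $-\nu<e_{-}<-\lambda<e_{+}$, the last two factors
of $a_{j}$ both have sign $(-1)^{j}$. Thus $a_{j}>0$.

We also recall the martingale bound of \cite{PR}. With
$\zeta=\gamma/[\lambda(1-\gamma)]>1$, the process
$\zeta^{Z(t)}e^{\xi_{0}S(t)}$ is a martingale, and $Z\geq c$ when $S$ first
reaches a positive level. Hence
\[
M(0)\leq\left[\zeta^{-\gamma}(1-p+p\zeta)\right]^{N}\leq e^{-\kappa N}.
\]

Discard the terms with $\xi_{j}>\Xi$. If the constant $\Xi$ is large, this changes
$M$ by a factor $1+o(1)$ on $N\Y'$, and we keep the name $M$ for what remains. Set
\[
w_{j}(x)=\frac{a_{j}e^{-\xi_{j}x}}{M(x)},\qquad
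d_{j}=\max_{x\in\mathcal{X}}w_{j}(x),\qquad\mathcal{X}=\{0\}\cup N\Y'.
\]
The $d_{j}$ are sensitivities in the sense of Langberg and Schulman \cite{LS}. The
variance of $\xi_{j}$ under the weights $w_{j}(x)$ is $(\ln M)''$, so
$\sum_{j}|w_{j}'|\leq\sqrt{(\ln M)''}$. Also $\int(\ln M)''dx\leq\Xi$. The
Cauchy--Schwarz inequality now gives
\[
\sum_{j}d_{j}\leq2+\int_{N\Y'}\sqrt{(\ln M)''}\,dx\leq C\sqrt{N}.
\]
Round each partial sum of the $d_{j}$ down to a multiple of a small $\epsilon>0$,
and let $\tilde{d}_{j}\geq0$ be the increments of the rounded sums. At most
$C\sqrt{N}/\epsilon$ of them are nonzero. The sum of $\tilde{d}_{j}-d_{j}$ over any
interval of indices has modulus at most $\epsilon$.

For $x\in\mathcal{X}$, the sequence
\[
\frac{w_{j}(x)}{d_{j}}=\min_{x'\in\mathcal{X}}\ e^{\xi_{j}(x'-x)}\frac{M(x')}{M(x)}
\]
takes values in $[0,1]$ and is a minimum of monotone sequences. Its upper level
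sets are therefore intervals. Integrating over the level, we get
$|\sum_{j}(\tilde{d}_{j}-d_{j})w_{j}(x)/d_{j}|\leq\epsilon$. In other words,
\[
m(x)=\sum_{j}\frac{\tilde{d}_{j}}{d_{j}}\,a_{j}e^{-\xi_{j}x}
\]
satisfies $|m/M-1|\leq\epsilon$ on $\mathcal{X}$. Taking $\epsilon$ small in terms
of $K_{0}$ gives (\ref{m}).

\subsection{The star source}

We realize these sums by a chain with one hub, of fluid rate $0$, and a number of
leaves. Leaf $i$ has fluid rate $r_{i}\in[0,N]$ and returns to the hub at rate
$\mu_{i}\leq CN$. It is entered from the hub at rate $\pi_{i}\mu_{i}/\pi_{0}$,
where $\pi_{0}=1-\sum_{i}\pi_{i}$. The chain is reversible, with stationary law
$\pi$.

Let $c=N\gamma$. Assume that $\sum_{i}\pi_{i}\leq e^{-\kappa N}$, and that
$\xi_{i}=\mu_{i}/(r_{i}-c)$ lies in $[C^{-1},C]$ whenever $r_{i}>c$. We claim that,
uniformly for $0\leq x\leq CN$,
\begin{equation}
\Mt(x;c)=[1+o(1)]\,W(x),\qquad
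W(x)=\sum_{r_{i}>c}\frac{\pi_{i}r_{i}}{c}\,e^{-\xi_{i}x}. \label{star}
\end{equation}

For the lower bound we count only overflows during the first sojourn in a leaf.
The hub is left at a total rate $\mu_{0}=o(1)$. A leaf with $r_{i}>c$ contributes
\[
\pi_{i}e^{-\xi_{i}x}+\int_{0}^{\infty}\pi_{i}\mu_{i}e^{-\mu_{0}u}
e^{-\xi_{i}(x+cu)}du
=\pi_{i}\Big(1+\frac{\mu_{i}}{\mu_{0}+c\xi_{i}}\Big)e^{-\xi_{i}x},
\]
and these contributions add up to $[1-o(1)]W(x)$.

For the upper bound, raise to $c$ every leaf rate that is below $c$, and then
delete the time spent in the leaves. What remains is an initial jump, followed by
a compound Poisson process with drift $-c$. The initial jump and the defective
ladder height of this process have the tails
\[
\sum_{r_{i}>c}\pi_{i}e^{-\xi_{i}x}\qquad\text{and}\qquad
\sum_{r_{i}>c}\frac{\pi_{i}\mu_{i}}{\pi_{0}c\,\xi_{i}}e^{-\xi_{i}x}.
\]
Their sum, as a measure on $(0,\infty)$, is at most the measure $F$ with tail
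$\bar{F}=W/\pi_{0}$. The Pollaczek--Khinchine formula represents the supremum of
the compound Poisson process as a geometric sum of ladder heights. Hence
\[
\Mt(x;c)\leq\sum_{k\geq1}F^{\ast k}(x,\infty).
\]
The density of $F$ is at most $C\bar{F}$. Since $\bar{F}$ is log-convex,
$\bar{F}(v)\bar{F}(x-v)\leq\bar{F}(0)\bar{F}(x)$. Induction on $k$ then gives
\[
F^{\ast k}(x,\infty)\leq\left[(1+Cx)\bar{F}(0)\right]^{k-1}\bar{F}(x).
\]
The bracket is exponentially small, and (\ref{star}) follows.

\subsection{Matching the capacities}

Let $p<\gamma_{1}<\cdots<\gamma_{g}<1$, and put $\gamma_{g+1}=1$ and
$c_{l}=N\gamma_{l}$. For $k\leq l\leq g$ define
\[
\beta_{kl}=\frac{\gamma_{l+1}-\gamma_{l}}{\gamma_{l+1}-\gamma_{k}}.
\]
Let $m_{l}$ satisfy (\ref{m}) at capacity $c_{l}$, on an interval $\Y'$ that
contains every $\beta_{kl}\Y$. For each term $ae^{-\xi x}$ of $m_{l}$ we give the
star one leaf, with
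\[
r=c_{l+1},\qquad\mu=\xi(c_{l+1}-c_{l}),\qquad\pi=ac_{l}/c_{l+1}.
\]
This source has at most $C\sqrt{N/K}$ states. By (\ref{star}),
\[
\Mt(x;c_{k})=[1+o(1)]\Big[m_{k}(x)+\sum_{l>k}\frac{c_{l}}{c_{k}}\,
m_{l}(\beta_{kl}x)\Big],\qquad x\in N\Y.
\]
By (\ref{unif}) and (\ref{m}), the sum over $l>k$ is $o(M(x;c_{k}))$, and
(\ref{fit}) follows, provided that
\begin{equation}
I(\beta_{kl}y,\gamma_{l})>I(y,\gamma_{k}),\qquad y\in\Y,\quad k<l. \label{sep}
\end{equation}

Condition (\ref{sep}) always holds for $l=g$. To see this, let $t$ be the
minimizing time for $(\beta_{kg}y,\gamma_{g})$. By Section 3.2,
$t>\beta_{kg}y/(1-\gamma_{g})=y/(1-\gamma_{k})$. Therefore
\[
(\beta_{kg}y+\gamma_{g}t)-(y+\gamma_{k}t)
=(\gamma_{g}-\gamma_{k})\Big(t-\frac{y}{1-\gamma_{k}}\Big)>0.
\]
The Legendre transform of $L(\cdot,t)$ is strictly increasing on $(pt,t)$, so
(\ref{sep}) follows from (\ref{I}).

This settles $g\leq2$. For $g=3$ only the pair $(k,l)=(1,2)$ remains. As
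$\gamma_{3}\rightarrow1$, $\beta_{12}$ tends to the value
$(1-\gamma_{2})/(1-\gamma_{1})$ just treated, and (\ref{sep}) holds by continuity.
Combining this with (\ref{rank}), we obtain the last result.

\begin{result}\label{two}
Let $\Gamma\subset(p,1)$ have one or two elements, and let $K_{0}>0$. There is a
constant $C$ such that, for all large $N$ and all $K_{0}\leq K\leq N$,
\[
C^{-1}\sqrt{N/K}\leq n(N,K;\Gamma)\leq C\sqrt{N/K}.
\]
The upper bound is attained by a reversible source with fluid rates in $[0,N]$.
The same holds for $\Gamma=\{\gamma_{1},\gamma_{2},\gamma_{3}\}$ if $\gamma_{3}$ is
close enough to $1$, depending on $\lambda$, $\gamma_{1}$, $\gamma_{2}$ and $\Y$.
\end{result}

\section{Summary and discussion}

For $N$ \textbf{on}-\textbf{off} sources and buffer levels in $N\Y$, the least
number of states of an approximating source behaves as follows.

\begin{enumerate}
\item One or two capacities, with a fixed relative error: order $\sqrt{N}$.

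\item One or two capacities, with an error factor $e^{\eta N}$, $0<\eta\leq1$:
order $\eta^{-1/2}$, independently of $N$.

\item Three sufficiently close capacities, or any interval of capacities: order
$N$, at every accuracy from exact agreement to an error factor $e^{\eta N}$ with
$\eta$ small.
\end{enumerate}

The change between two and three capacities has a geometric meaning. A single
state with probability $e^{-Nb}$, fluid rate $Nr$ and exit rate $N\mu$ produces
the exponent $b+\theta y$, where $\theta=\mu/(r-\gamma)$. As $\gamma$ varies, the
point $(\theta,\gamma\theta)$ moves along the straight line $E=r\theta-\mu$. Result
\ref{constraint} says that, near any given $(y_{0},\gamma_{0})$, a source with
$o(N)$ states overflows at least as easily as one such state (or a limit of such
states) that has the same exponent at that point. To match $I$, the line must
meet the curve $E(\theta)$ of Section 5.1 at the middle capacity, and lie on or
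below it at the other two. By (\ref{concave}) the curve is strictly concave, so
there is no such line. With only two capacities, a chord will do.

The last part of Result \ref{two} shows that some condition on the three
capacities is needed in Result \ref{main}. We have not determined exactly which
triples force a linear number of states, nor the best value of $\eta$.

\begin{thebibliography}{99}

\bibitem{AS}D. Aldous and L. Shepp. \emph{The least variable phase type
distribution is Erlang}. Stochastic Models, \textbf{3} (1987), pp. 467--473.

\bibitem{AMS}D. Anick, D. Mitra and M. M. Sondhi. \emph{Stochastic theory of a
data-handling system with multiple sources}. Bell System Tech. J., \textbf{61}
(1982), pp. 1871--1894.

\bibitem{Az}M. Aznagulov. \emph{How many states does an exact relaxation model
need? Sharp state complexity and geometric obstructions for reversible chains}.
arXiv:2611.27406, 2026.

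\bibitem{Baiocchi}A. Baiocchi, N. Bl\'{e}fari-Melazzi, M. Listanti, A. Roveri and
R. Winkler. \emph{Loss performance analysis of an ATM multiplexer loaded with
high-speed on-off sources}. IEEE J. Select. Areas Commun., \textbf{9} (1991),
pp. 388--393.

\bibitem{BD}D. D. Botvich and N. G. Duffield. \emph{Large deviations, the shape
of the loss curve, and economies of scale in large multiplexers}. Queueing
Systems, \textbf{20} (1995), pp. 293--320.

\bibitem{DK}D. Dominici and C. Knessl. \emph{Geometrical optics approach to
Markov-modulated fluid models}. arXiv:math/0306262, 2003.

\bibitem{DK2}D. Dominici and C. Knessl. \emph{Asymptotic analysis by the saddle
point method of the Anick-Mitra-Sondhi model}. arXiv:math/0307036, 2003.

\bibitem{HL}H. Heffes and D. M. Lucantoni. \emph{A Markov modulated
characterization of packetized voice and data traffic and related statistical
multiplexer performance}. IEEE J. Select. Areas Commun., \textbf{4} (1986),
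pp. 856--868.

\bibitem{Koyama}Y. M. Koyama. \emph{Exponential sum approximations of finite
completely monotonic functions}. arXiv:2301.08931, 2023.

\bibitem{LS}M. Langberg and L. J. Schulman. \emph{Universal
$\epsilon$-approximators for integrals}. Proc. 21st ACM-SIAM Symposium on
Discrete Algorithms, 2010, pp. 598--607.

\bibitem{MWY}Y. Ma, Y. Wu and P. Yang. \emph{On the best approximation by finite
Gaussian mixtures}. arXiv:2404.08913, 2024.

\bibitem{Mandjes}M. Mandjes. \emph{Overflow asymptotics for large communications
systems with general Markov fluid sources}. Probab. Engrg. Inform. Sci.,
\textbf{10} (1996).

\bibitem{Morrison}J. A. Morrison. \emph{Asymptotic analysis of a data-handling
system with many sources}. SIAM J. Appl. Math., \textbf{49} (1989),
pp. 617--637.

\bibitem{PR}Z. Palmowski and T. Rolski. \emph{A note on martingale inequalities
for fluid models}. Statist. Probab. Lett., \textbf{31} (1996), pp. 13--21.

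\bibitem{SG}A. Simonian and J. Guibert. \emph{Large deviations approximation for
fluid queues fed by a large number of on/off sources}. IEEE J. Select. Areas
Commun., \textbf{13} (1995), pp. 1017--1027.

\bibitem{Sitaraman}H. Sitaraman. \emph{Approximation of some Markov-modulated
Poisson processes}. ORSA J. Comput., \textbf{3} (1991), pp. 12--22.

\bibitem{Turan}P. Tur\'{a}n. \emph{On a new method of analysis and its
applications}. Wiley, New York, 1984.

\bibitem{Weiss}A. Weiss. \emph{A new technique for analyzing large traffic
systems}. Adv. Appl. Prob., \textbf{18} (1986), pp. 506--532.

\end{thebibliography}

\end{document}
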